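# The Optimal Radius in a Brøndsted-Rockafellar Theorem for Enlarged Diagonal Subdifferentials of Lipschitz Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Csetnek proved a Brøndsted-Rockafellar Theorem, with the classical radius $\varepsilon/\lambda$, for bifunctions that are convex in the second variable and satisfy the triangle inequality. We ask how far it extends, for Lipschitz bifunctions, to the analogue of the $\varepsilon$-enlargement of a monotone operator. The classical radius survives, even up to a constant factor, only in finite dimensions. Let $L>\lambda$ be a Lipschitz constant of the bifunction after subtracting the given functional. The optimal radius over all Banach spaces is
$$\frac{\varepsilon}{\lambda+(L-\lambda)\ln(1-\lambda/L)},$$
and examples show that it cannot be decreased in any nonreflexive space. In infinite dimensional superreflexive spaces we obtain a logarithmic lower bound and a sublinear upper bound in $L/\lambda$.

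**Key Words.** bifunction, Brøndsted-Rockafellar Theorem, diagonal subdifferential operator, enlargement, reflexivity, Lipschitz retraction

**AMS subject classification.** 46B10, 47H04, 58E30, 90C25

## 1 Introduction and preliminaries

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$. We write $B_X$ for its closed unit ball, $S_X$ for its unit sphere, $\partial$ for the convex subdifferential and $\delta_C$ for the indicator function of a set $C$. Every bifunction $F:C\times C\to\mathbb R$ in this note is defined on a nonempty closed convex set $C\subseteq X$ and is assumed to satisfy, for all $x,y,z\in C$:

(i) $F(x,\cdot)$ is convex and lower semicontinuous;

(ii) $F(x,x)=0$;

(iii) $F(x,z)\le F(x,y)+F(y,z)$.

We call $F$ *$L$-Lipschitz* if $F(x,y)\le L\|y-x\|$ on $C\times C$. By (iii), it is then $L$-Lipschitz in each variable. For $x\in C$ and $\varepsilon\ge0$ let
$$A^F_\varepsilon(x)=\{x^*\in X^*: F(x,y)\ge\langle x^*,y-x\rangle-\varepsilon\ \ \forall y\in C\}.$$
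The operator $A^F:=A^F_0$, taken to be empty outside $C$, is the *diagonal subdifferential operator* of $F$. It need not be monotone. Our starting point is the following counterpart of the theorem of Brøndsted and Rockafellar [4].

**Theorem 1** *(Boţ and Csetnek [3]) Let $\varepsilon,\lambda>0$, $x_0\in C$ and $x_0^*\in A^F_\varepsilon(x_0)$. Then some $x\in C$ and $x^*\in A^F(x)$ satisfy $\|x-x_0\|\le\varepsilon/\lambda$ and $\|x^*-x_0^*\|\le\lambda$.*

For a maximal monotone operator $M$ one works instead with the enlargement
$$M^\varepsilon(x)=\{x^*:\langle y^*-x^*,y-x\rangle\ge-\varepsilon\ \text{ whenever } y^*\in M(y)\}$$
of [5], which for a subdifferential contains the $\varepsilon$-subdifferential. In reflexive spaces the estimates of Theorem 1 hold for $M^\varepsilon$, by a theorem of Torralba [17] (see also [16, Theorem 29.9]). For subdifferentials they hold in every Banach space, with any radius larger than $\varepsilon/\lambda$ (see [15] and [13]). Extensions in other directions concern maximal monotone bifunctions [6] and geodesic spaces [7].

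Our purpose is to decide whether Theorem 1 admits the same improvement. The definition of $M^\varepsilon$ has to be adapted first, since for $F(x,y)=\|y-x\|$ on $X\times X$ it would give the empty set. For a Lipschitz bifunction $F$ and $x\in C$ we put
$$E^F_\varepsilon(x)=\{x^*\in X^*:\ \forall y\in C\ \ \exists y^*\in A^F(y)\ \text{ with }\ \langle y^*-x^*,y-x\rangle\ge-\varepsilon\}.$$
This order of quantifiers is familiar from relaxed monotone mappings [8] and from the Minty variational principle in vector optimization [10]. The operator $E^F_\varepsilon$ depends only on $A^F$, and it has the two properties that one expects.

First, $A^F_\varepsilon(x)\subseteq E^F_\varepsilon(x)$. Indeed, as $F(x,\cdot)$ is convex and Lipschitz, for each $y\in C$ there is $y^*\in\partial(F(x,\cdot)+\delta_C)(y)$. It belongs to $A^F(y)$ by (iii), and $\langle y^*,y-x\rangle\ge F(x,y)$.

Second, if $A^F$ is monotone, for instance if $F(x,y)=f(y)-f(x)$, then $E^F_\varepsilon=(A^F)^\varepsilon$ on $C$. One inclusion holds because $A^F$ has nonempty values on $C$. For the other, take $x^*\in E^F_\varepsilon(x)$ and use the definition at $x+s(y-x)$, $0<s<1$. Monotonicity gives $\langle y^*-x^*,y-x\rangle\ge-\varepsilon/s$ for all $y^*\in A^F(y)$, and we let $s\uparrow1$.

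We consider data $F,x_0,x_0^*$ such that
$$x_0^*\in E^F_\varepsilon(x_0)\quad\text{and}\quad F(x,y)-\langle x_0^*,y-x\rangle\le L\|y-x\|\ \ \forall x,y\in C, \tag{1}$$
where $\varepsilon,L>0$. For $0<\lambda<L$ we ask how large
$$\inf\{\|x-x_0\|:\ x^*\in A^F(x),\ \|x^*-x_0^*\|\le\lambda\} \tag{2}$$
can be. With $a=\varepsilon/\lambda$, the bifunction
$$G(x,y)=\varepsilon^{-1}\big(F(x_0+ax,x_0+ay)-a\langle x_0^*,y-x\rangle\big)$$
is $L/\lambda$-Lipschitz and satisfies $A^G(x)=\lambda^{-1}(A^F(x_0+ax)-x_0^*)$ and $0\in E_1^G(0)$. Accordingly, for $\kappa>1$ let $\mathcal F_X(\kappa)$ be the class of $\kappa$-Lipschitz bifunctions with $0\in C$ and $0\in E^F_1(0)$, and set
$$r(F)=\inf\{\|x\|:A^F(x)\cap B_{X^*}\ne\emptyset\},\qquad R_X(\kappa)=\sup_{F\in\mathcal F_X(\kappa)}r(F).$$
The supremum of (2) over all data satisfying (1) is then $(\varepsilon/\lambda)R_X(L/\lambda)$. The radius in the results quoted above corresponds to the value $1$.

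Our answer involves the function
$$\varrho(\kappa)=\frac1{1+(\kappa-1)\ln(1-1/\kappa)}=\Big(\sum_{j\ge1}\frac{\kappa^{-j}}{j(j+1)}\Big)^{-1}.$$
The series shows that $\kappa<\varrho(\kappa)<2\kappa$ and that $\varrho(\kappa)/\kappa\to2$ as $\kappa\to\infty$.

In Section 2 we prove that $R_X\le\varrho$ for every $X$, and construct examples showing that $R_X=\varrho$ for every nonreflexive $X$. In Section 3 we show that $R_X\equiv1$ in finite dimensions, whereas $R_X$ grows at least logarithmically in every infinite dimensional space. The note ends with a sublinear upper bound in superreflexive spaces. We do not determine the exact growth in infinite dimensional reflexive spaces.

Three elementary facts will be used. By the subdifferential sum formula, for $x\in C$,
$$A^F(x)\cap B_{X^*}\neq\emptyset\iff F(x,y)+\|y-x\|\ge0\ \ \forall y\in C. \tag{3}$$
Next, let $\mathcal G$ be a nonempty family of convex $L$-Lipschitz functions on $X$. Then
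$$F(x,y)=\sup_{g\in\mathcal G}\big(g(y)-g(x)\big),\qquad x,y\in C, \tag{4}$$
satisfies (i)–(iii), is $L$-Lipschitz, and has $\partial g(y)\subseteq A^F(y)$ for all $g\in\mathcal G$ and $y\in C$. Finally, suppose that $F$ is $L$-Lipschitz, $0\in E^F_\varepsilon(0)$, $0<\lambda<L$, and $\|x^*\|>\lambda$ whenever $x^*\in A^F(x)$ and $\|x\|<r$. The rescaling above then gives
$$R_X(L/\lambda)\ge\lambda r/\varepsilon. \tag{5}$$

## 2 The optimal radius

We use the Ekeland variational principle [9] in the following form. If $g$ is real-valued, lower semicontinuous and bounded below on a closed set $D\subseteq X$ and $x\in D$, then some $z\in D$ satisfies $g(z)+\|z-x\|\le g(x)$ and minimizes $g+\|\cdot-z\|$ on $D$.

**Lemma 2** *Let $F\in\mathcal F_X(\kappa)$, $0<r<r(F)$ and $0<\alpha<1$. Starting from $x_0=0$, define*
$$Z_k=\{z\in C:\|z-x_k\|\le r\alpha^k,\ F(x_k,z)\le-r\alpha^k\},$$
*choose any $z_k\in Z_k$ and put $x_{k+1}=\alpha x_k+(1-\alpha)z_k$. Then the sets $Z_k$ are nonempty, closed, convex and decreasing. Moreover, for $0\le k\le n$,*
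$$\|x_n-x_k\|\le r(\alpha^k-\alpha^n)\quad\text{and}\quad x_n=\sum_{j=0}^{n-1}(1-\alpha)\alpha^{n-1-j}z_j. \tag{6}$$

**Proof.** As long as the construction runs, (6) follows by induction. Suppose that $x_k$ is defined. Apply Ekeland's principle to $g=F(x_k,\cdot)$ on $D=C\cap(x_k+r\alpha^kB_X)$, starting from $x_k$. The resulting point $z$ satisfies $F(x_k,z)\le-\|z-x_k\|$, and $\|z\|\le r$ by (6).

If $\|z-x_k\|<r\alpha^k$, then by convexity $z$ minimizes $g+\|\cdot-z\|$ on all of $C$. Hence
$$F(z,y)\ge g(y)-g(z)\ge-\|y-z\|\quad\forall y\in C,$$
which by (3) contradicts $r<r(F)$. Thus $\|z-x_k\|=r\alpha^k$ and $z\in Z_k$.

The set $Z_k$ is closed and convex by (i). Convexity also gives $F(x_k,x_{k+1})\le-r(\alpha^k-\alpha^{k+1})$. Together with (iii) and (6), this yields $Z_{k+1}\subseteq Z_k$. □

**Theorem 3** *In every Banach space, $R_X(\kappa)\le\varrho(\kappa)$ for all $\kappa>1$. In other words, if (1) holds, $0<\lambda<L$ and*
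$$r>\frac{\varepsilon}{\lambda+(L-\lambda)\ln(1-\lambda/L)},$$
*then there are $x\in C$ and $x^*\in A^F(x)$ with $\|x-x_0\|\le r$ and $\|x^*-x_0^*\|\le\lambda$.*

**Proof.** Let $F\in\mathcal F_X(\kappa)$, $0<r<r(F)$ and $n\ge1$. Apply Lemma 2 with $\alpha=(1-1/\kappa)^{1/n}$, and put $\mu_k=(1-\alpha)\alpha^{-1-k}$. Since $\sum_{k<n}\mu_k=\alpha^{-n}-1$, formula (6) gives
$$x_n=\sum_{k=0}^{n-1}\mu_k(z_k-x_n).$$
Choose $y^*\in A^F(x_n)$ with $\langle y^*,x_n\rangle\ge-1$. For $k<n$ we have
$$\langle y^*,z_k-x_n\rangle\le F(x_n,z_k)\le F(x_n,x_k)+F(x_k,z_k)\le\kappa r(\alpha^k-\alpha^n)-r\alpha^k.$$
Multiplying by $\mu_k$ and summing, we obtain
$$-1\le r\big((\kappa-1)n(\alpha^{-1}-1)-\kappa(1-\alpha^n)\big).$$
Here $\kappa(1-\alpha^n)=1$, and $n(\alpha^{-1}-1)\to-\ln(1-1/\kappa)$ as $n\to\infty$. Therefore $r\le\varrho(\kappa)$. □

Our main result states that this estimate is exact in every nonreflexive space, whatever its norm. We use a theorem of James [12]: if $X$ is not reflexive and $0<\vartheta<1$, then there are sequences $(e_n)_{n\ge1}$ in $\vartheta^{-1}B_X$ and $(p_k)_{k\ge1}$ in $B_{X^*}$ with
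$$p_k(e_n)=1\ \text{ for }k\le n,\qquad p_k(e_n)=0\ \text{ for }k>n. \tag{7}$$
The device of escaping along $e_n$ with $n$ large also underlies Gossez's monotone operator on $\ell^1$ [11].

**Theorem 4** *If $X$ is not reflexive, then $R_X(\kappa)=\varrho(\kappa)$ for all $\kappa>1$.*

**Proof.** Fix $1/\kappa<\lambda<\vartheta<1$, and put $L=\lambda\kappa>1$ and $r=\varrho(L)$. Take sequences as in (7), and let
$$C=\{x\in X: p_1(x)\ge p_2(x)\ge\cdots,\ \ p_k(x)\to0\}.$$
This is a closed convex cone containing every $e_n$. Extend $k\mapsto p_k$ affinely to each interval $[k,k+1]$, and set $p_\infty=0$. For $x\in C$, the function $s\mapsto p_s(x)$ is continuous, nonincreasing and nonnegative on $[1,\infty]$.

For a nondecreasing map $m:[0,1]\to[1,\infty]$ and $\tau\in[0,1]$, define on $X$ the affine function
$$a_{m,\tau}(x)=(1-\tau)\big(r-p_1(x)\big)-\int_0^\tau p_{m(s)}(x)\,ds-(L-1)\,p_{m(\tau)}(x).$$
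Its linear part has norm at most $(1-\tau)+\tau+(L-1)=L$. Hence $g_m=\sup_{\tau\in[0,1]}a_{m,\tau}$ is finite, convex and $L$-Lipschitz. Let $F$ be given by (4) for the family of all the functions $g_m$.

(I) *We show that $0\in E^F_1(0)$.* Put $t(\tau)=r(1-e^{-\tau/(L-1)})$, so that $(L-1)t'=r-t$. The convex function $\tau\mapsto r\tau-Lt(\tau)$ attains its minimum at $\tau=-(L-1)\ln(1-1/L)$. Consequently,
$$r\tau-Lt(\tau)\ge-r/\varrho(L)=-1\quad\forall\tau\ge0. \tag{8}$$

Given $y\in C$, define $\tau_0\in[0,1]$ by $t(\tau_0)=\min\{p_1(y),t(1)\}$. Let $m(\tau)$ be the least $s\in[1,\infty]$ for which
$$p_s(y)=\max\{t(\tau_0)-t(\tau),0\}.$$
Then $m$ is nondecreasing and $\tau\mapsto a_{m,\tau}(y)$ is continuous. On $(0,\tau_0)$ the derivative of the latter function is
$$p_1(y)-r-\big(t(\tau_0)-t(\tau)\big)+(L-1)t'(\tau)=p_1(y)-t(\tau_0)\ge0.$$
If $\tau_0<1$, then $p_1(y)=t(\tau_0)<r$, and the derivative on $(\tau_0,1)$ is $p_1(y)-r<0$.

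Thus $g_m(y)=a_{m,\tau_0}(y)$, and the linear part $y^*$ of $a_{m,\tau_0}$ belongs to $\partial g_m(y)\subseteq A^F(y)$. Using $(1-\tau_0)p_1(y)=(1-\tau_0)t(\tau_0)$ and (8), we get
$$\langle y^*,y\rangle=-t(\tau_0)+\int_0^{\tau_0}t(s)\,ds=r\tau_0-Lt(\tau_0)\ge-1.$$

(II) *We show that $\|x^*\|\ge\vartheta$ whenever $x^*\in A^F(x)$ and $\|x\|<r$.* Put $\gamma=r-p_1(x)>0$, fix $n$, and let $z=x+\gamma e_n\in C$. Note that $p_1(z)=r$. We claim that, for all $m$ and $\tau$,
$$a_{m,\tau}(z)\le g_m(x)-\gamma+(L-1)p_n(x). \tag{9}$$

If $m(\tau)\le n$, then $a_{m,\tau}(z)=a_{m,\tau}(x)-L\gamma$, and (9) holds. Otherwise the set $J=\{\sigma\in[0,\tau]:m(\sigma)>n\}$ is nonempty. Let $\bar\sigma=\inf J$, so that $p_{m(s)}(e_n)=1$ for $s<\bar\sigma$. For each $\sigma\in J$,
$$\begin{aligned}
a_{m,\tau}(z)&\le-\int_0^\sigma p_{m(s)}(z)\,ds\le-\int_0^\sigma p_{m(s)}(x)\,ds-\gamma\bar\sigma\\
&=a_{m,\sigma}(x)-\gamma(1-\sigma+\bar\sigma)+(L-1)p_{m(\sigma)}(x)\\
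&\le g_m(x)-\gamma(1-\sigma+\bar\sigma)+(L-1)p_n(x).
\end{aligned}$$
Taking the infimum over $\sigma\in J$ proves (9). It follows that
$$-\gamma\|x^*\|/\vartheta\le\langle x^*,\gamma e_n\rangle\le F(x,z)\le-\gamma+(L-1)p_n(x).$$
Letting $n\to\infty$ gives $\|x^*\|\ge\vartheta>\lambda$.

By (I), (II) and (5), $R_X(\kappa)\ge\lambda\varrho(\lambda\kappa)$. It remains to let $\lambda\uparrow1$ and to use Theorem 3. □

The choice $\lambda=\sqrt\varepsilon$ in Theorem 1 gives a point of the graph within distance $\sqrt\varepsilon$. For $E^F_\varepsilon$ in general Banach spaces, the correct exponent is $1/3$.

**Corollary 5** *If (1) holds, then there are $x\in C$ and $x^*\in A^F(x)$ with*
$$\max\{\|x-x_0\|,\|x^*-x_0^*\|\}\le(2L\varepsilon)^{1/3}.$$
*If $X$ is not reflexive, $L>0$ and $0<c<1$, then for all sufficiently small $\varepsilon$ there are data satisfying (1) for which the bound $c(2L\varepsilon)^{1/3}$ fails.*

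**Proof.** Put $\lambda=(2L\varepsilon)^{1/3}$. If $\lambda\ge L$, take $x=x_0$, since $F(x_0,\cdot)-x_0^*$ is $L$-Lipschitz. Otherwise apply Theorem 3 with $r=\lambda$, noting that $(\varepsilon/\lambda)\varrho(L/\lambda)<2L\varepsilon/\lambda^2=\lambda$.

For $\lambda=c(2L\varepsilon)^{1/3}$ we have $(\varepsilon/\lambda^2)\varrho(L/\lambda)\to c^{-3}>1$ as $\varepsilon\downarrow0$. The second assertion therefore follows from Theorem 4. □

## 3 The radius in reflexive spaces

In finite dimensions Theorem 1 does extend without loss. The proof is a standard fixed point argument, related to the one used for relaxed one-sided Lipschitz inclusions in [2].

**Proposition 6** *One always has $R_X\ge1$. If $\dim X<\infty$, then $R_X\equiv1$.*

**Proof.** Take $p\in S_{X^*}$, $1<\mu\le\kappa$, $f=\max\{-\mu p,-1\}$ and $F(x,y)=f(y)-f(x)$ on $X\times X$. Then $0\in A_1^F(0)\subseteq E_1^F(0)$, and $A^F(x)=\{-\mu p\}$ for $\|x\|<1/\mu$. Letting $\mu\downarrow1$ gives $R_X(\kappa)\ge1$.

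Now let $\dim X<\infty$, $F\in\mathcal F_X(\kappa)$, $0<r<r(F)$ and $D=C\cap rB_X$. By (3), the relatively open sets $\{x\in D:F(x,z)+\|z-x\|<0\}$, $z\in C$, cover the compact set $D$. A partition of unity and (i) provide a continuous map $z:D\to C$ with
$$F(x,z(x))+\|z(x)-x\|<0\quad\forall x\in D.$$
By Brouwer's theorem, the self-map $x\mapsto rz(x)/\max\{r,\|z(x)\|\}$ of $D$ has a fixed point $x$. As $z(x)\ne x$, we have $\|x\|=r$ and $z(x)=sx$ for some $s>1$. Choose $x^*\in A^F(x)$ with $\langle x^*,x\rangle\ge-1$. Then $-(s-1)\le F(x,sx)<-(s-1)r$, so $r<1$. □

Torralba's theorem might suggest that the same holds in reflexive spaces. Our second construction shows that it fails even in Hilbert space. It uses the theorem of Benyamini and Sternfeld [1]: for every infinite dimensional normed space $Y$ there is a Lipschitz map $\psi:B_Y\to S_Y$ which is the identity on $S_Y$.

**Theorem 7** *If $X$ is infinite dimensional, then there is $c>0$, depending only on $X$, such that $R_X(\kappa)\ge c\ln\kappa$ for all $\kappa>1$.*

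**Proof.** Choose $d\in S_X$ and $p\in S_{X^*}$ with $p(d)=1$, and let $Y=\ker p$. Write $x=td+\xi$ with $\xi\in Y$, so that $|t|\le\|x\|$ and $\|\xi\|\le2\|x\|$. Let $\psi$ be as above, with Lipschitz constant $K$. Put $T=3K+2$, fix a real number $N\ge2$, and let
$$C=\{td+\xi:\|\xi\|\le t\}.$$
For $u\in B_Y$ and $\theta\in[1/2,4T]$ define on $X$
$$\begin{aligned}
\Delta_u(x)&=T(\xi-tu)+(t-T)\psi(u),\\
\ell_{u,\theta}(x)&=e^{N\theta}\big(\|\Delta_u(x)\|-\theta(t-T)\big),\\
h_u(x)&=\max\{0,\ \max_\theta\ell_{u,\theta}(x)\}.
\end{aligned}$$
The map $\Delta_u$ is affine and $4T$-Lipschitz. Hence the functions $-p$ and $h_u-p$, $u\in B_Y$, are convex and $L$-Lipschitz with $L=9Te^{4TN}$. Let $F$ be given by (4) for this family.

(I) *We show that $0\in E^F_T(0)$.* Every $y\in C$ has the form $t(d+u)$ with $t\ge0$ and $u\in B_Y$. If $t\le T$, take $y^*=-p$. If $t>T$, then $\|\Delta_u(y)\|=t-T$, and so
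$$h_u(y)\ge\ell_{u,1/2}(y)\ge t-T.$$
Since $h_u(T(d+u))=0$, the value of $h_u-p$ at $y$ is at least its value at $(T/t)y$. Therefore every $y^*$ in the nonempty set $\partial(h_u-p)(y)\subseteq A^F(y)$ satisfies $\langle y^*,y\rangle\ge0$.

(II) For $x=td+\xi\in C$ define
$$w(x)=0\ \text{ if }t<T,\qquad w(x)=\frac{\xi-\psi(\xi/t)}{t}\ \text{ if }t\ge T.$$
Then $\|w(x)\|\le2$. *We show that, if $t\le N$ and $h_u(x)=\ell_{u,\theta}(x)>0$, then*
$$\|T(w(x)-u)+\psi(u)\|\le\theta. \tag{10}$$

The left-hand side is at most $3T+1\le4T$, so we may suppose $\theta<4T$. The derivative of $\ell_{u,\theta}(x)$ with respect to $\theta$ is then nonpositive at this maximizer, which gives
$$0<N\big(\|\Delta_u(x)\|-\theta(t-T)\big)\le t-T.$$
Thus $t>T$, and $\eta=\|\Delta_u(x)\|/(t-T)$ satisfies $1/2\le\theta<\eta\le\theta+1/N$. From the definitions,
$$T(w(x)-u)+\psi(u)=\frac{\Delta_u(x)+T\big(\psi(u)-\psi(\xi/t)\big)}{t}$$
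and
$$T\|\xi/t-u\|=\frac{\|\Delta_u(x)-(t-T)\psi(u)\|}{t}\le\eta+1.$$
Hence the left-hand side of (10) is at most
$$\frac{\eta(t-T)+K(\eta+1)}t=\eta-\frac{\eta(2K+2)-K}{t}\le\eta-\frac1N\le\theta.$$

(III) *We show that $\|x^*\|\ge1/3$ whenever $x^*\in A^F(x)$ and $\|x\|<N$.* Put $v=d+w(x)$ and $x_s=x+sv$. Then $\|v\|\le3$, and $x_s\in C$ for small $s>0$. The latter is clear if $t<T$ or $\|\xi\|<t$. If $\|\xi\|=t\ge T$, it follows from $w(x)=(1-1/t)\xi/t\in B_Y$. Furthermore, $p(x_s)<N$ for small $s$, and $w(x_s)\to w(x)$ as $s\downarrow0$.

Suppose that $h_u(x_s)=\ell_{u,\theta}(x_s)>0$. Applying (10) at $x_s$, we get
$$\begin{aligned}
h_u(x_s)-h_u(x)&\le\ell_{u,\theta}(x_s)-\ell_{u,\theta}(x)\\
&\le se^{N\theta}\big(\|T(w(x)-u)+\psi(u)\|-\theta\big)\le sL\|w(x)-w(x_s)\|.
\end{aligned}$$
The final bound also holds if $h_u(x_s)=0$, and it does not depend on $u$. So $F(x,x_s)\le-s+o(s)$, whence $\langle x^*,v\rangle\le-1$ and $\|x^*\|\ge1/3$.

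Now (5), with $\varepsilon=T$ and $\lambda=1/4$, yields
$$R_X\big(36Te^{4TN}\big)\ge\frac N{4T}\quad\forall N\ge2.$$
Together with $R_X\ge1$, this proves the theorem. □

Proposition 6 and Theorem 7 combine into a characterization of finite dimensional spaces.

**Corollary 8** *The following are equivalent:*

*(a) $\dim X<\infty$;*

*(b) there is a constant $c$ such that the quantity (2) is at most $c\,\varepsilon/\lambda$ for all $\varepsilon>0$, all $0<\lambda<L$ and all data satisfying (1).*

Finally, we show that the linear growth in Theorem 4 cannot occur in superreflexive spaces. By Pisier's theorem [14], such a space has an equivalent norm $|\cdot|\le\|\cdot\|$ for which, with some $q\ge2$ and $\beta>0$,
$$\|a-b\|^q\le\beta\Big(|a|^q+|b|^q-2\Big|\frac{a+b}2\Big|^q\Big)\quad\forall a,b\in X. \tag{11}$$
In a Hilbert space this holds for the given norm with $q=\beta=2$.

**Theorem 9** *Let $X$ be superreflexive, with $q$ and $\beta$ as in (11). Then there is $c'$, depending only on $q$ and $\beta$, such that $R_X(\kappa)\le c'\kappa^{(q+1)/(q+2)}$ for all $\kappa>1$.*

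**Proof.** It suffices to consider $F\in\mathcal F_X(\kappa)$ and $4<r<r(F)$. By Theorem 3, $r<2\kappa$. Apply Lemma 2 with $\alpha=1-4/r$, choosing $z_k$ to minimize $|\cdot|$ on $Z_k$. Since $(z_k+z_{k+1})/2\in Z_k$, inequality (11) gives
$$\|z_{k+1}-z_k\|^q\le\beta\big(|z_{k+1}|^q-|z_k|^q\big).$$
Let $n=\lceil r^{q/(q+1)}\rceil$. As $|z_n|\le r$, some $k<n$ satisfies $\|z_{k+1}-z_k\|\le r(\beta/n)^{1/q}$.

Put $z=z_{k+1}$ and $y=(4/r)z\in C$, so that $\|y\|\le4$. Choosing $y^*\in A^F(y)$ with $\langle y^*,y\rangle\ge-1$, we get
$$F(y,z)\ge(r/4-1)\langle y^*,y\rangle\ge-r/4. \tag{12}$$

By (6) and the convexity of $Z_0$, we can write $x_{k+1}=b\bar z+(4/r)z_k$ with $\bar z\in Z_0$ and $b=\alpha(1-\alpha^k)\le\min\{1,4n/r\}$. The point $u=b\bar z+(1-b)y\in C$ satisfies
$$F(y,u)\le b\big(F(y,0)+F(0,\bar z)\big)\le4\kappa b,\qquad\|x_{k+1}-u\|\le4b+4(\beta/n)^{1/q}.$$
Also $F(x_{k+1},z)\le-r\alpha^{k+1}\le-r+4n$. Applying (iii) along $y,u,x_{k+1},z$ and using (12), we obtain
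$$\frac34r\le\frac{32\kappa n}r+4n+4\kappa(\beta/n)^{1/q}\le\big(80+4\beta^{1/q}\big)\kappa\,r^{-1/(q+1)}.$$
The last step uses $r<2\kappa$ and $r^{q/(q+1)}\le n\le2r^{q/(q+1)}$. Solving for $r$ completes the proof. □

For an infinite dimensional Hilbert space $H$, Theorems 7 and 9 give $c\ln\kappa\le R_H(\kappa)\le c'\kappa^{3/4}$. We leave open the true order of $R_H$, and also whether the equality $R_X=\varrho$ characterizes nonreflexive spaces.

## References

[1] Y. Benyamini, Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proceedings of the American Mathematical Society 88(3), 439–445, 1983.

[2] W.-J. Beyn, J. Rieger, *A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions*, arXiv:1308.3639, 2013.

[3] R.I. Boţ, E.R. Csetnek, *A Brøndsted-Rockafellar Theorem for diagonal subdifferential operators*, in: Computational and Analytical Mathematics, Springer, New York, 2013.

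[4] A. Brøndsted, R.T. Rockafellar, *On the subdifferentiability of convex functions*, Proceedings of the American Mathematical Society 16, 605–611, 1965.

[5] R.S. Burachik, A.N. Iusem, B.F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Analysis 5, 159–180, 1997.

[6] Z. Chbani, H. Riahi, *Variational principles for monotone and maximal bifunctions*, Serdica Mathematical Journal 29, 159–166, 2003.

[7] A. Domínguez Corella, A. Villegas-Acuña, *The Brøndsted-Rockafellar theorem in geodesic spaces*, arXiv:2606.00283, 2026.

[8] T. Donchev, P. Georgiev, *Relaxed submonotone mappings*, Abstract and Applied Analysis 2003(1), 2003.

[9] I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications 47, 324–353, 1974.

[10] F. Giannessi, *On Minty variational principle*, in: New Trends in Mathematical Programming, Kluwer, Dordrecht, 93–99, 1998.

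[11] J.-P. Gossez, *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proceedings of the American Mathematical Society 35, 88–92, 1972.

[12] R.C. James, *Weak compactness and reflexivity*, Israel Journal of Mathematics 2, 101–119, 1964.

[13] M. Marques Alves, B.F. Svaiter, *Brøndsted-Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, Journal of Convex Analysis 15(4), 693–706, 2008.

[14] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel Journal of Mathematics 20, 326–350, 1975.

[15] S. Simons, *Maximal monotone multifunctions of Brøndsted-Rockafellar type*, Set-Valued Analysis 7, 255–294, 1999.

[16] S. Simons, *From Hahn-Banach to Monotonicity*, Springer-Verlag, Berlin, 2008.

[17] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Thèse de Doctorat, Université Montpellier II, 1996.
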